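# Exact convergence threshold of the Gauss-type proximal point method for metrically regular mappings with smooth graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss-type proximal point method for the inclusion $y\in T(x)$ accepts any proximal step whose length is at most $\eta>1$ times the infimum of the possible lengths. We determine how large its proximal parameters may be when $T$ acts on a real Banach space $X$ of dimension at least two, has smooth graph, and has regularity modulus at most $\kappa$. If the parameters lie in $(0,\lambda]$ and $\kappa\lambda$ is below a geometric constant $\tau_X(\eta)$, the method converges locally and linearly, uniformly in $y$. Above this constant it can diverge for a mapping whose graph is a hyperplane. We prove that
$$\frac1{1+\eta}\le\tau_X(\eta)\le\frac{2}{\eta+\sqrt{\eta^2+8}},$$
that both bounds are attained, and that the upper bound is attained for all $\eta$ exactly when $X$ is a Hilbert space. For single-valued strictly differentiable mappings the threshold is again $\tau_X(\eta)$, unless every surjective operator on $X$ is injective, in which case it is $1/2$.

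**Keywords:** set-valued mappings; metric regularity; Gauss-type proximal point algorithm; worst-case rate; characterization of Hilbert spaces

**AMS (MOS) Mathematics Subject classifications:** 47H04; 49J53; 65K10; 46C15

## 1. Introduction

This article concerns the limits of the Gauss-type proximal point method for the problem
$$\text{find } x\in X \text{ with } y\in T(x). \tag{1.1}$$
Here $X$ is a real Banach space of dimension at least two, $T:X\rightrightarrows X$ is metrically regular with modulus at most $\kappa$, and $y$ is a parameter. A proximal step from $x_k$ is a solution $v$ of $y\in\lambda_kv+T(x_k+v)$, where $0<\lambda_k\le\lambda$.

Martinet (1970) and Rockafellar (1976) developed the proximal point method for monotone mappings, for which the step is unique. Without monotonicity there may be many steps. Aragón Artacho, Dontchev, and Geoffroy (2007) showed that *some* choice of steps converges locally when $\kappa\lambda<1/2$, and Aragón Artacho and Geoffroy (2007) studied uniformity in $y$.

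To obtain convergence of *every* generated sequence, Rashid, Wang, and Li (2013) required the step to be shortest up to a factor $\eta$, as in the Gauss–Newton method of Burke and Ferris (1995). Alom, Rashid, and Dey (2016) treated more general proximal terms. The work closest to ours is Rashid (2018), where convergence uniform in $y$ is obtained under the condition
$$\kappa\lambda=\frac{1-\kappa}{2(\eta+2)}<\frac1{2(\eta+2)}. \tag{1.2}$$
These results on the Gauss-type method give sufficient conditions, and the geometry of $X$ plays no part in them. Optimal rates are known for monotone inclusions (see Gu & Yang, 2019), but no choice of step arises there.

We find the exact worst-case rate and threshold of the Gauss-type method, in every $X$, for mappings with smooth graph (Definition 2.2). For $t=\kappa\lambda\le1/2$, the local rate is a constant $q_X(t,\eta)$ determined by the two-dimensional subspaces of $X^*$ (Theorems 3.1 and 3.2). In a Hilbert space,
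$$q_X(t,\eta)=\frac{t(\eta+t)}{1-t^2},$$
so that local convergence is guaranteed in this class exactly when
$$\kappa\lambda<\tau^*(\eta):=\frac{2}{\eta+\sqrt{\eta^2+8}}. \tag{1.3}$$

No space has a threshold larger than $\tau^*(\eta)$, and every non-Hilbert space has a strictly smaller one for all large $\eta$ (Theorem 3.3). The first statement is analogous to the theorem of Nordlander (1960) that Hilbert spaces have the largest modulus of convexity. For single-valued strictly differentiable mappings, the answer depends in addition on whether $X$ carries a surjective operator that is not injective (Theorem 3.4).

In particular, for smooth graphs the bound $1/(2(\eta+2))$ in (1.2) can be more than doubled in every space, but can be tripled in none. Smoothness is needed only for our convergence statements. The counterexamples limit any theorem on general metrically regular mappings as well.

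Section 2 contains the notation and two geometric lemmas. Section 3 proves the main results. Section 4 gives examples that can be checked by hand, and Section 5 summarizes.

## 2. Notations and preliminary results

We write $X^*$ for the dual of $X$, $\langle\cdot,\cdot\rangle$ for the duality pairing, $\mathbb B_r(x)$ for the closed ball, and $d(x,C)$ for the distance from $x$ to $C$. Operators are linear and bounded.

**Definition 2.1.** The mapping $T$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}T$ with constant $\kappa$ if
$$d(x,T^{-1}(y))\le\kappa\,d(y,T(x))$$
for all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is denoted by $\operatorname{reg}T(\bar x|\bar y)$. The regularity is *global* if the inequality holds for all $(x,y)$.

**Definition 2.2.** The mapping $T$ has *smooth graph* at $(\bar x,\bar y)\in\operatorname{gph}T$ if there are a neighborhood $U$ of this point, a Banach space $Z$ and a function $g:U\to Z$ such that $\operatorname{gph}T\cap U=g^{-1}(0)$ and $g$ is strictly differentiable at $(\bar x,\bar y)$ with surjective derivative. We write this derivative as $(v,u)\mapsto Av-Bu$.

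**Remark 2.1.** A strictly differentiable function $f$ has smooth graph, with $g(x,y)=f(x)-y$. So does $f+F$ when $\operatorname{gph}F$ is a closed subspace: let $g(x,y)$ be the class of $(x,y-f(x))$ in $(X\times X)/\operatorname{gph}F$.

We use the theorem of Graves (1950) in the following form; see also Dontchev and Rockafellar (2009, Section 5D).

**Proposition 2.1.** *Let $L:X\to Z$ be a surjective operator and put $N(z):=\inf\{\|v\|:Lv=z\}$. Let $0<\varepsilon<1$ and let $h:\mathbb B_\rho(0)\to Z$ satisfy*
$$N\big(h(v)-h(v')-L(v-v')\big)\le\varepsilon\|v-v'\|\quad\text{for all } v,v'\in\mathbb B_\rho(0).$$
*If $N(h(0))<(1-\varepsilon)\rho$, then $h$ has a zero in $\mathbb B_\rho(0)$.*

A *norming functional* of a unit vector $e$ is a functional $e^*$ with $\|e^*\|=e^*(e)=1$. We write $e\perp f$ (Birkhoff orthogonality) if $\|e+rf\|\ge\|e\|$ for all real $r$. For a unit vector $e$, this holds exactly when some norming functional of $e$ vanishes at $f$. The next result is due to James (1947) and Day (1947).

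**Proposition 2.2.** *If $\perp$ is symmetric in a real normed space of dimension at least three, then the norm comes from an inner product.*

Let $E$ be a plane with a smooth norm and a determinant form $[\cdot,\cdot]$. Parametrizing the unit circle by twice the sector area gives a $C^1$ curve $p:\mathbb R\to E$ with
$$[p(\theta),p'(\theta)]=1,\qquad p(\theta+P)=-p(\theta), \tag{2.1}$$
where $P$ is the area of the unit disc. The norming functional of $p(\theta)$ is $[\,\cdot\,,p'(\theta)]$.

The case $\gamma=0$ of the following lemma is Auerbach's lemma in the plane. We adapt its classical proof by maximal area (see Martini, Swanepoel, & Weiss, 2001).

**Lemma 2.1.** *Let $E$ be a normed plane and $-1<\gamma<1$. There are unit vectors $e,c\in E$ with norming functionals $e^*,c^*$ such that $e^*(c)=c^*(e)=\gamma$.*

**Proof.** Suppose first that the norm is smooth. On the strip $0\le\sigma-\theta\le P$ consider
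$$\Phi(\theta,\sigma):=[p(\theta),p(\sigma)]-\gamma(\sigma-\theta).$$
This function is invariant under translation by $(P,P)$, so it attains its maximum. We have
$$\partial_\sigma\Phi=[p(\theta),p'(\sigma)]-\gamma,\qquad \partial_\theta\Phi=\gamma-[p(\sigma),p'(\theta)].$$
The first derivative equals $1-\gamma>0$ when $\sigma=\theta$, and $-1-\gamma<0$ when $\sigma=\theta+P$. Hence a maximum point is interior, and both derivatives vanish there. Take $e=p(\theta)$ and $c=p(\sigma)$.

An arbitrary norm on $E$ is a limit of smooth norms, uniformly on bounded sets. The general case follows by passing to a convergent subsequence of the corresponding vectors and functionals. ∎

The second lemma will be used to recognize Hilbert spaces.

**Lemma 2.2.** *Let $Y$ be a real normed space whose norm does not come from an inner product. There are unit vectors $e\perp f$ such that $\varphi(r):=\|f-re\|$ has one of the following properties.*

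*(a) For some $\beta\in(0,1]$, we have $\varphi(r)\ge1+\beta r$ for all $r\ge0$.*

*(b) The function $\varphi$ is $C^1$, and for all sufficiently small $r>0$,*
$$\varphi'(r)>r\qquad\text{and}\qquad\|e-rf\|\le1+r^2/2.$$

*If $\dim Y\ge3$, the pair can be chosen to satisfy (a).*

**Proof.** Assume that no pair satisfies (a). Then, for unit vectors $e\perp f$, both convex functions $r\mapsto\|f\pm re\|$ have nonpositive right derivative at $0$. The sum of these derivatives is nonnegative, so both are zero. Hence $f\perp e$, and every norming functional of $f$ vanishes at $e$. Proposition 2.2 gives $\dim Y=2$. Every unit vector $f$ has a unit vector $e\perp f$, so its norming functional is unique. Thus the norm is smooth.

With $p$ as in (2.1), write
$$p'(\theta)=\omega(\theta)\,p(\psi(\theta)),\qquad \omega(\theta)>0,\quad \theta<\psi(\theta)<\theta+P.$$
The function $\psi(\theta)-\theta$ is continuous and $P$-periodic. By symmetry of $\perp$, the vector $p'(\psi(\theta))$ is parallel to $p(\theta)$, that is,
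$$\psi(\psi(\theta))=\theta+P. \tag{2.2}$$
In particular, $\psi$ is an increasing homeomorphism of $\mathbb R$, and its graph is a locally rectifiable curve. Both partial derivatives of $[p(\theta),p(\sigma)]$ vanish on this curve. Therefore $1/\omega(\theta)=[p(\theta),p(\psi(\theta))]$ is constant, which is a classical property of Radon curves. After rescaling the determinant form and the parameter, we may assume that $p'=p\circ\psi$.

If $\psi(\theta)-\theta$ were constant, (2.2) would give $p''=-p$, and the unit circle would be an ellipse. So it is not constant. It follows that at some point $\theta_0$ the function $\psi$ has a derivative $k\in(1,+\infty]$. Indeed, if $\psi$ is locally absolutely continuous, then $\psi'$ has mean value $1$ and is not almost everywhere $1$. Otherwise $\psi'=+\infty$ at some point, by the theorem of de la Vallée Poussin (Saks, 1937, Chapter IV, §9). Put $\theta_1:=\psi(\theta_0)$. By (2.2), $\psi'(\theta_1)=1/k\in[0,1)$.

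Let $\varphi_\theta(r):=\|p(\theta)+rp'(\theta)\|$. For small $r$ of either sign, write $p(\theta)+rp'(\theta)=\varphi_\theta(r)\,p(\theta+h)$ with $h$ small. Since $[p(\theta),p(\theta+h)]\sim h$, we have $h\sim r$ as $r\to0$, and
$$\varphi_\theta'(r)=[p'(\theta),p'(\theta+h)]=[p(\psi(\theta)),p(\psi(\theta+h))]\sim\psi(\theta+h)-\psi(\theta).$$
Consequently $\varphi_{\theta_0}'(r)/r\to k$ and $\varphi_{\theta_1}'(r)/r\to1/k$.

Take $f=p(\theta_0)$ and $e=-p(\theta_1)$. Then $e\perp f$, $\|f-re\|=\varphi_{\theta_0}(r)$ and $\|e-rf\|=\varphi_{\theta_1}(-r)$. This gives (b). ∎

## 3. Exact convergence analysis

For $s>0$ and $x,y\in X$, put
$$\Lambda_y(s,x):=\{v\in X: y\in sv+T(x+v)\}.$$
We study the method of Rashid (2018), with no additional bound on the step length ($\Delta=\infty$ in the notation used there).

**Algorithm 3.1 (The Gauss-type proximal point method).**

1. Fix $\eta>1$, $\lambda>0$, $\{\lambda_k\}\subseteq(0,\lambda]$ and $x_0,y\in X$. Put $k:=0$.
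2. If $0\in\Lambda_y(\lambda_k,x_k)$, stop.
3. Choose any $v_k\in\Lambda_y(\lambda_k,x_k)$ with $\|v_k\|\le\eta\,d(0,\Lambda_y(\lambda_k,x_k))$.
4. Put $x_{k+1}:=x_k+v_k$, increase $k$ by one, and return to Step 2.

A sequence that stops is continued as a constant. Given $\eta$ and $\lambda$, we say that the method *converges uniformly at* $(\bar x,\bar y)$ if there is $\delta>0$ with the following property. For all $x_0\in\mathbb B_\delta(\bar x)$, $y\in\mathbb B_\delta(\bar y)$ and $\{\lambda_k\}\subseteq(0,\lambda]$, Step 3 can be carried out whenever it is reached, and every generated sequence converges to a solution of (1.1).

We now define the constants that govern the method. Let $0<t\le1/2$ and $\eta\ge1$. Call a triple $(b,c,v)\in X^*\times X^*\times X$ *admissible* if
$$\|c\|=1,\qquad \|b\|\le\|c-tb\|,\qquad \|v\|\le\eta,\qquad \langle c,v\rangle\ge-1. \tag{3.1}$$
Put
$$q_X(t,\eta):=\sup\{t\langle b,v\rangle:(b,c,v)\text{ is admissible}\},$$
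$$\tau_X(\eta):=\sup\{t\in(0,\tfrac12]:q_X(t,\eta)<1\}.$$
The second condition in (3.1) gives $\|b\|\le1/(1-t)$. Therefore
$$t\|b\|\le1\qquad\text{and}\qquad q_X(t,\eta)\le\frac{\eta t}{1-t}. \tag{3.2}$$

The value of $q_X$ does not change if $v$ is allowed to be a functional of norm at most $\eta$ on a plane $E\subseteq X^*$ containing $b$ and $c$. Indeed, $E^*$ is isometrically a quotient of $X$. For $0<\theta<1$, the functional $\theta v$ is therefore represented by a vector of $X$ of norm at most $\eta$, and the last inequality in (3.1) is preserved. We use this observation for lower bounds.

**Lemma 3.1.** *Let $\eta>1$ and $0<t\le1/2$.*

*(a) We have $q_X(t,\eta)\ge t(\eta+t)/(1-t^2)$. In a Hilbert space equality holds, and the supremum is attained by a triple with $\langle c,v\rangle=-1$.*

*(b) The function $q_X(\cdot,\eta)$ is strictly increasing.*

*(c) The supremum defining $q_X(t,\eta)$ may be restricted to triples with $\langle c,v\rangle=-1$.*

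**Proof.** (a) Apply Lemma 2.1 to a plane in $X^*$ with $\gamma=-1/\eta$. Its conclusion is symmetric in $e$ and $c$, so we may assume that $\|e-tc\|\le\|c-te\|$. Put
$$b:=\frac{e-tc}{1-t^2},\qquad v:=\eta e^*. \tag{3.3}$$
Then $c-tb=(c-te)/(1-t^2)$, so $\|b\|\le\|c-tb\|$. Moreover $\langle c,v\rangle=-1$ and $\langle b,v\rangle=(\eta+t)/(1-t^2)$. This proves the lower bound.

In a Hilbert space, this $v$ is represented by a vector of norm $\eta$. Also, for $\|c\|=1$, expanding the squares shows that
$$\|b\|\le\|c-tb\|\iff\|(1-t^2)b+tc\|\le1.$$
Hence every admissible triple satisfies $(1-t^2)\langle b,v\rangle\le\eta-t\langle c,v\rangle\le\eta+t$. This completes (a).

Since $(\eta+t)/(1-t^2)$ exceeds both $\eta$ and $1/(1-t)$, part (a) allows us to restrict the supremum to triples with $\langle b,v\rangle>\max\{\eta,1/(1-t)\}$. These satisfy
$$1<\|b\|<\langle b,v\rangle. \tag{3.4}$$
Fix such a triple and let $\varphi(r):=\|c-rb\|$. This function is convex.

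(b) We have $\varphi(t)\ge\|b\|>\varphi(0)$, so $\varphi(t')\ge\varphi(t)$ for $t<t'\le1/2$. The triple is thus admissible for $t'$. It follows that $q_X(t',\eta)/t'\ge q_X(t,\eta)/t>0$.

(c) The continuous function $s\mapsto\langle c-sb,v\rangle+\varphi(s)$ is nonnegative at $0$ and, by (3.4), tends to $-\infty$ as $s\to\infty$. Let $s\ge0$ be a zero, and put $\rho:=\varphi(s)$.

If $\rho=0$, then $c$ is a positive multiple of $b$, and (3.2) gives $\|c-tb\|=1-t\|b\|<\|b\|$, a contradiction. Hence $c':=(c-sb)/\rho$ is a unit vector with $\langle c',v\rangle=-1$.

It remains to check that $\|c'-tb\|\ge\|b\|$. This is a form of the monotonicity lemma for normed planes (Martini et al., 2001, Proposition 31), and we verify it directly. By (3.2),
$$s+t\rho\ge s+t(1-s\|b\|)\ge t.$$
The chord of $\varphi$ over $[s,s+t\rho]$ therefore has slope at least that of the chord over $[0,t]$. Thus
$$\|c'-tb\|-1=\frac{\varphi(s+t\rho)-\varphi(s)}{\rho}\ge\varphi(t)-1\ge\|b\|-1.$$
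So $(b,c',v)$ is admissible and gives the same value $t\langle b,v\rangle$. ∎

The next lemma connects $q_X$ with one linearized step. It measures all steps in a single norm, which is what allows $\lambda_k$ to vary freely.

**Lemma 3.2.** *Let $T$ have smooth graph at $(\bar x,\bar y)$, let $\operatorname{reg}T(\bar x|\bar y)\le\kappa$, and let $0<t:=\kappa\lambda\le1/2$. For $0\le s\le\lambda$, put*
$$A_s:=A+sB,\qquad N_s(z):=\inf\{\|v\|:A_sv=z\},\qquad N:=N_\lambda.$$

*(a) Each $A_s$ is surjective, each $N_s$ is an equivalent norm on $Z$, and*
$$N_s\le3N,\qquad sN_s\le\lambda N. \tag{3.5}$$

*(b) Let $\eta\ge1$, $M>0$ and $0<s\le\lambda$. If $s\|v\|\le\eta\lambda M$ and $N(A_sv)\le M$, then $N(sBv)\le q_X(t,\eta)M$.*

**Proof.** The case $Z=\{0\}$ is trivial, so we exclude it.

(a) Fix $\kappa'>\kappa$ and a unit vector $u$. For small $r>0$, metric regularity gives $w_r$ with $\|w_r\|\le\kappa'r$ and $g(\bar x+w_r,\bar y+ru)=0$. Hence $Aw_r-rBu=o(r)$. Applying $\phi\in Z^*$, dividing by $r$ and letting $r\to0$, we get $\langle B^*\phi,u\rangle\le\kappa'\|A^*\phi\|$. Therefore
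$$\|B^*\phi\|\le\kappa\|A^*\phi\|\quad\text{for all }\phi\in Z^*. \tag{3.6}$$
In particular,
$$\tfrac12\|A^*\phi\|\le\|A_s^*\phi\|\le\tfrac32\|A^*\phi\|. \tag{3.7}$$

Since the derivative of $g$ is surjective, $\|A^*\phi\|+\|B^*\phi\|\ge m\|\phi\|$ for some $m>0$. By (3.6) and (3.7), $A_s^*$ is bounded below. Thus $A_s$ is surjective, and $N_s$ is an equivalent norm whose dual norm is $\|A_s^*\phi\|$. That is,
$$N_s(z)=\sup\{\langle\phi,z\rangle:\|A_s^*\phi\|=1\}. \tag{3.8}$$
The first inequality in (3.5) now follows from (3.7).

For the second, consider the convex function $\sigma\mapsto\|\sigma A^*\phi+B^*\phi\|$. Since $1/\lambda\ge2\kappa$, its value at $1/\lambda$ is at least $\kappa\|A^*\phi\|$, and hence at least its value at $0$. The function is therefore nondecreasing on $[1/\lambda,\infty)$. This gives $\|A_s^*\phi\|/s\ge\|A_\lambda^*\phi\|/\lambda$ for $s>0$, as required.

(b) Let $\|A_\lambda^*\phi\|=1$ and put
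$$c:=A_\lambda^*\phi,\qquad b:=\frac{B^*\phi}{\kappa},\qquad w:=\frac{sv}{\lambda M}.$$
Then $\|c\|=1$, $\|w\|\le\eta$, and $\|b\|\le\|A^*\phi\|=\|c-tb\|$. Also $\langle\phi,sBv\rangle=Mt\langle b,w\rangle$. If this number is positive, then
$$\langle c,w\rangle=\frac{s}{\lambda M}\langle\phi,A_sv\rangle+(\lambda-s)\kappa\langle b,w\rangle\ge-\frac s\lambda\ge-1,$$
so $(b,c,w)$ is admissible. In either case $\langle\phi,sBv\rangle\le q_X(t,\eta)M$, and (3.8) finishes the proof. ∎

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $T$ have smooth graph at $(\bar x,\bar y)$ with $\operatorname{reg}T(\bar x|\bar y)\le\kappa$. Suppose that $\eta>1$, $0<t:=\kappa\lambda\le1/2$ and $q_X(t,\eta)<q<1$. Then Algorithm 3.1 converges uniformly at $(\bar x,\bar y)$. Moreover, there are $\delta,C>0$ such that every sequence generated from $x_0\in\mathbb B_\delta(\bar x)$ and $y\in\mathbb B_\delta(\bar y)$ has a limit $x^*\in T^{-1}(y)$ with*
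$$\|x_k-x^*\|\le Cq^k\,d(x_0,T^{-1}(y))\quad\text{for all }k. \tag{3.9}$$

**Proof.** Choose $\varepsilon\in(0,1/2]$ with
$$(1+6\eta\varepsilon)\,q_X(t,\eta)+6\eta\varepsilon\le q.$$
By strict differentiability, there is $r>0$ such that $\mathbb B_r(\bar x)\times\mathbb B_r(\bar y)\subseteq U$ and, on this set,
$$N\big(g(x,y)-g(x',y')-A(x-x')+B(y-y')\big)\le\frac{\varepsilon\,(\|x-x'\|+\|y-y'\|)}{3(1+\lambda)}. \tag{3.10}$$
Put $\rho:=r/(2(1+\lambda))$.

We first examine one step. Let $x\in\mathbb B_{r/2}(\bar x)$, $y\in\mathbb B_{r/2}(\bar y)$ and $0<s\le\lambda$. Suppose that $z:=g(x,y)$ satisfies $6\eta N(z)\le\rho$. If $z=0$ the algorithm stops, so let $z\ne0$.

Define $h(v):=g(x+v,y-sv)$ on $\mathbb B_\rho(0)$. Its zeros are the points of $\Lambda_y(s,x)$ in this ball. By (3.10) and (3.5), the function $h-A_s$ is $\varepsilon$-Lipschitz for each of the norms $N$ and $N_s$ on $Z$. Since $N_s(z)/(1-\varepsilon)\le6N(z)<\rho$, Proposition 2.1 applies on all balls of radius slightly larger than $N_s(z)/(1-\varepsilon)$. Together with $h(0)\neq0$ and the continuity of $h$, this gives
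$$0<d(0,\Lambda_y(s,x))\le\frac{N_s(z)}{1-\varepsilon}.$$
As $\eta>1$, Step 3 can be carried out. Every step $v$ that it allows satisfies
$$\|v\|\le\frac{\eta N_s(z)}{1-\varepsilon}\le6\eta N(z)\le\rho. \tag{3.11}$$
Thus $h(v)=0$, and so
$$\max\{N(z+A_sv),\,N_s(z+A_sv)\}\le\varepsilon\|v\|. \tag{3.12}$$

Put $M:=(1+6\eta\varepsilon)N(z)$. By (3.11) and (3.12), $N(A_sv)\le M$. By (3.11) and (3.5),
$$s\|v\|\le\frac{\eta\lambda N(z)}{1-\varepsilon}\le\eta\lambda M.$$
We apply (3.10) to the points $(x+v,y)$ and $(x+v,y-sv)$, and then use Lemma 3.2(b). The result is
$$N(g(x+v,y))\le N(sBv)+\varepsilon\|v\|\le q_X(t,\eta)M+6\eta\varepsilon N(z)\le qN(z). \tag{3.13}$$

Now choose $0<\delta\le r/4$ so that $6\eta N(g(x_0,y))\le(1-q)\rho/2$ on $\mathbb B_\delta(\bar x)\times\mathbb B_\delta(\bar y)$. Write $z_k:=g(x_k,y)$. By induction, (3.11) and (3.13) give
$$N(z_k)\le q^kN(z_0),\qquad\|x_{k+1}-x_k\|\le6\eta q^kN(z_0),\qquad\|x_k-x_0\|\le\rho/2\le r/4.$$
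Hence $x_k$ converges to a point $x^*$ with $g(x^*,y)=0$, and
$$\|x_k-x^*\|\le\frac{6\eta}{1-q}\,q^kN(z_0).$$

Finally, $d(x_0,T^{-1}(y))\le r/4$, so this distance can be computed within $\mathbb B_r(\bar x)$. There $g(\cdot,y)$ is Lipschitz uniformly in $y$, by (3.10). Thus $N(z_0)$ is at most a fixed multiple of $d(x_0,T^{-1}(y))$, and (3.9) follows. ∎

The rate $q_X$ cannot be lowered, even for mappings defined by one linear equation.

**Theorem 3.2.** *Let $\eta>1$, $\kappa,\lambda>0$, $t:=\kappa\lambda\le1/2$ and $0<q_0<q_X(t,\eta)$. There are a number $q>q_0$ and a mapping $T$, globally metrically regular with constant $\kappa$, whose graph is a closed hyperplane of $X\times X$ and which has the following property. For every $y\in X$ and every $x_0\notin T^{-1}(y)$, Algorithm 3.1 with $\lambda_k\equiv\lambda$ can generate a sequence with*
$$d(x_k,T^{-1}(y))=q^k\,d(x_0,T^{-1}(y))\quad\text{for all }k.$$
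*In a Hilbert space one can take $q=q_X(t,\eta)$.*

**Proof.** By Lemma 3.1(c), there is an admissible triple with $\langle c,v\rangle=-1$ and $q:=t\langle b,v\rangle>q_0$. In a Hilbert space, take the maximizing triple of Lemma 3.1(a). Put $a:=c-tb$, so that $0<\|b\|\le\|a\|$ and $\langle a,v\rangle=-1-q$. Define
$$T(x):=\{u\in X:\kappa\langle b,u\rangle=\langle a,x\rangle\}. \tag{3.14}$$
With $z(x,y):=\langle a,x\rangle-\kappa\langle b,y\rangle$, we have
$$d(x,T^{-1}(y))=\frac{|z(x,y)|}{\|a\|},\qquad d(y,T(x))=\frac{|z(x,y)|}{\kappa\|b\|}.$$
Hence $T$ is globally metrically regular with constant $\kappa$.

Moreover,
$$\Lambda_y(\lambda,x)=\{w:\langle c,w\rangle=-z(x,y)\},\qquad d(0,\Lambda_y(\lambda,x))=|z(x,y)|.$$
Writing $z_k:=z(x_k,y)$, we see that Step 3 allows $v_k:=z_kv$. With this choice $z_{k+1}=(1+\langle a,v\rangle)z_k=-qz_k$, which proves the claim. ∎

**Corollary 3.1.** *Let $\eta>1$ and $\kappa,\lambda>0$.*

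*(a) If $\kappa\lambda<\tau_X(\eta)$, then Algorithm 3.1 converges uniformly at every point where $T$ has smooth graph and regularity modulus at most $\kappa$.*

*(b) If $\kappa\lambda>\tau_X(\eta)$, then there is a mapping with hyperplane graph, globally metrically regular with constant $\kappa$, for which the algorithm can generate an unbounded sequence for every $y$ and every $x_0\notin T^{-1}(y)$.*

*(c) If $X$ is a Hilbert space, the conclusion of (a) holds for all such $T$ if and only if $\kappa\lambda<\tau^*(\eta)$.*

**Proof.** The number $\tau^*(\eta)$ in (1.3) is the positive root of $2t^2+\eta t=1$, which is equivalent to $t(\eta+t)/(1-t^2)=1$. By Lemma 3.1(a),
$$\tau_X(\eta)\le\tau^*(\eta)<\tfrac12, \tag{3.15}$$
with $\tau_X(\eta)=\tau^*(\eta)$ in a Hilbert space. By Lemma 3.1(b), $q_X(t,\eta)<1$ for $t<\tau_X(\eta)$, and $q_X(t,\eta)>1$ for $\tau_X(\eta)<t\le1/2$.

Now (a) follows from Theorem 3.1. Part (b) follows from Theorem 3.2 with $q_0=1$, after decreasing $\kappa$ to $1/(2\lambda)$ if $\kappa\lambda>1/2$. For (c), it remains to consider $\kappa\lambda=\tau^*(\eta)$. There Theorem 3.2 gives $q=1$, so the distance to the solution set stays constant and positive. ∎

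We next describe how the threshold depends on the space.

**Theorem 3.3.** *For every $\eta>1$,*
$$\frac1{1+\eta}\le\tau_X(\eta)\le\tau^*(\eta).$$

*(a) The lower bound is attained for every $\eta$ if $X^*$ contains an isometric copy of $(\mathbb R^2,\|\cdot\|_1)$. Examples are $\mathbb R^n$ with the sum or maximum norm, $\ell^1$, $c_0$ and $C[0,1]$.*

*(b) The upper bound is attained for every $\eta$ if $X$ is a Hilbert space.*

*(c) If the norm of $X$ does not come from an inner product, then $\tau_X(\eta)<\tau^*(\eta)$ for all sufficiently large $\eta$. If also $\dim X\ge3$, there is $\beta>0$ such that $\tau_X(\eta)\le1/(\eta+\beta)$ for all $\eta>1$.*

**Proof.** The two bounds follow from (3.2) and (3.15), and (b) was noted after (3.15).

Suppose that unit vectors $e\perp f$ in $X^*$ satisfy Lemma 2.2(a). Let $e^*$ be a norming functional of $e$ that vanishes at $f$. The triple
$$b=\frac{e}{1-\beta t},\qquad c=f,\qquad v=\eta e^*$$
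satisfies (3.1), because $\|c-tb\|\ge1+\beta t/(1-\beta t)=\|b\|$. Therefore
$$q_X(t,\eta)\ge\frac{\eta t}{1-\beta t},\qquad\tau_X(\eta)\le\frac1{\eta+\beta}. \tag{3.16}$$
The coordinate vectors of $(\mathbb R^2,\|\cdot\|_1)$ form such a pair with $\beta=1$. This proves (a). For the listed examples, recall that the sum and maximum norms on $\mathbb R^2$ are isometric.

To prove (c), apply Lemma 2.2 to $Y=X^*$. Suppose its first alternative holds, as we may when $\dim X\ge3$. Since
$$1/\tau^*(\eta)=\eta+2\tau^*(\eta)<\eta+2/\eta,$$
inequality (3.16) gives $\tau_X(\eta)<\tau^*(\eta)$ for $\eta\ge2/\beta$.

Suppose now that $e,f$ satisfy the second alternative, and again let $e^*$ be a norming functional of $e$ that vanishes at $f$. Let $\eta$ be large, so that $\gamma:=1/\eta$ and $t:=\tau^*(\eta)$ are small. Since $\varphi(\gamma)\ge1$, there is $\alpha\in[1-\gamma,1]$ for which $c:=\alpha f-\gamma e$ has norm one. Thus $\alpha\varphi(\gamma/\alpha)=1$ and $e^*(c)=-1/\eta$. We obtain
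$$\|c-te\|=\alpha\varphi\Big(\frac{\gamma+t}{\alpha}\Big)=1+\int_\gamma^{\gamma+t}\varphi'\Big(\frac r\alpha\Big)\,dr>1+t\gamma+\frac{t^2}2,$$
whereas
$$\|e-tc\|\le t\gamma+\|e-t\alpha f\|\le1+t\gamma+\frac{t^2}2.$$

With $b$ and $v$ defined by (3.3), it follows that $\|b\|<\|c-tb\|$, $\langle c,v\rangle=-1$ and $t\langle b,v\rangle=1$. Take $t'<t$ so close to $t$ that $b':=(t/t')b$ satisfies
$$\|b'\|\le\|c-tb\|=\|c-t'b'\|.$$
Then $q_X(t',\eta)\ge t'\langle b',v\rangle=1$. By Lemma 3.1(b), $\tau_X(\eta)\le t'<\tau^*(\eta)$. ∎

The mapping (3.14) is not single-valued. Our last theorem says exactly when this matters.

**Theorem 3.4.** *Let $\eta>1$ and $\kappa,\lambda>0$. Consider all single-valued mappings $T$ that are strictly differentiable at a point $\bar x$ and satisfy $\operatorname{reg}T(\bar x|T(\bar x))\le\kappa$.*

*(a) Suppose that every surjective operator on $X$ is injective. Then Algorithm 3.1 converges uniformly at $(\bar x,T(\bar x))$ for all these mappings if and only if $\kappa\lambda<1/2$.*

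*(b) Suppose that some surjective operator on $X$ is not injective. Then uniform convergence holds for all these mappings if $\kappa\lambda<\tau_X(\eta)$, and fails for a bounded linear one if $\kappa\lambda>\tau_X(\eta)$.*

Part (a) is essentially the strongly regular case of Aragón Artacho et al. (2007). We include it to complete the classification.

**Proof.** (a) Let $t=\kappa\lambda<1/2$ and take $g(x,y)=T(x)-y$, so that $B=I$. By Lemma 3.2(a), each $A_s$ is surjective, and hence injective. Therefore $N_s(A_sv)=\|v\|$, and (3.12) improves (3.11) to
$$\|v\|\le\frac{N_s(z)}{1-\varepsilon}.$$
We may thus apply Lemma 3.2(b) with $1$ in place of $\eta$. The proof of Theorem 3.1 then holds with $q_X(t,\eta)$ replaced by $q_X(t,1)\le t/(1-t)<1$.

If $\kappa\lambda\ge1/2$, the mapping $T=-2\lambda I$ has modulus at most $\kappa$. For $y=0$ and $\lambda_k\equiv\lambda$, it gives $x_{k+1}=-x_k$.

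(b) The first assertion is contained in Corollary 3.1. For the second, choose $\kappa'<\kappa$ with $\tau_X(\eta)<\kappa'\lambda\le1/2$. Take $a,b,v$ and $q>1$ from the proof of Theorem 3.2, applied with $\kappa'$, and denote the mapping (3.14) by $T_0$. Since $\|b\|\le\|a\|$, there is $w\in X$ with
$$\langle a,w\rangle=1,\qquad\kappa'\|b\|\|w\|<\kappa.$$

Let $J$ be surjective and not injective. Then $\dim\ker J^2\ge2$, so some automorphism $S$ of $X$ maps $v$ and $w$ into $\ker J^2$. Composing $J^2S$ with a projection onto $\ker b$, we get a surjective operator $W:X\to\ker b$ with $Wv=Ww=0$. For $R>0$, define
$$Lx:=\frac\lambda q\langle a,x\rangle v+RWx.$$
Since $q=\kappa'\lambda\langle b,v\rangle$, we have $\kappa'\langle b,Lx\rangle=\langle a,x\rangle$. That is, $Lx\in T_0(x)$ for all $x$.

We estimate the modulus of $L$. Given $u\in X$, put $x':=\kappa'\langle b,u\rangle w$. Then $u-Lx'$ lies in $\ker b$ and does not depend on $R$. By the open mapping theorem, it equals $Wx''$ with $\|x''\|\le K\|u\|$, where $K$ is independent of $u$ and $R$. Replacing $x''$ by $x''-\langle a,x''\rangle w$ and enlarging $K$, we may assume that $\langle a,x''\rangle=0$. Then
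$$L(x'+x''/R)=u,\qquad\|x'+x''/R\|\le\big(\kappa'\|b\|\|w\|+K/R\big)\|u\|.$$
For large $R$, the operator $L$ is therefore globally metrically regular with constant $\kappa$.

Let $x^*\in X$ and $\varepsilon\neq0$ be arbitrary, and put
$$y:=Lx^*,\qquad x_k:=x^*+\varepsilon(-q)^kv.$$
Since $Lv=-\lambda(1+q)v/q$, we have $y=\lambda(x_{k+1}-x_k)+Lx_{k+1}$. Moreover $x_{k+1}-x_k=z_kv$, where $z_k=\langle a,x_k\rangle-\kappa'\langle b,y\rangle$. This is the step used for $T_0$ in Theorem 3.2.

The set of proximal steps of $L$ is contained in that of $T_0$, so its distance from the origin is at least as large. Step 3 therefore allows the same step for $L$. The sequence $\{x_k\}$ is unbounded, although $x_0$ may be arbitrarily close to $x^*$. ∎

**Remark 3.1.** Case (b) includes every infinite-dimensional Hilbert space and every $\ell^p$. Case (a) includes the finite-dimensional spaces. It also includes the infinite-dimensional space of Argyros and Haydon (2011), on which every operator is a scalar multiple of the identity plus a compact operator. A surjective operator on that space is Fredholm of index zero, and hence injective.

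## 4. Numerical examples

In both examples $X=\mathbb R^2$, $x=(\xi_1,\xi_2)$, $y=0$, $\kappa=1$ and $\eta=7/3$. Theorem 3.3 gives the threshold $1/3$ for the Euclidean norm and $3/10$ for the maximum norm. At each threshold there are cycles arbitrarily close to the solution $0$.

**Example 4.1.** With the Euclidean norm, let $\lambda_k\equiv1/3$ and
$$T(x)=\{u:12u_1-\sqrt{10}\,u_2=-8\xi_1+3\sqrt{10}\,\xi_2\}.$$
Both coefficient vectors have length $\sqrt{154}$, so the modulus is $1$. At $x=(\varepsilon,0)$, the proximal steps form the line $3v_1-2\sqrt{10}\,v_2=-6\varepsilon$, at distance $6|\varepsilon|/7$ from the origin. The step $v=-2x$ lies on this line and has length $2|\varepsilon|=\eta\cdot6|\varepsilon|/7$. Hence the algorithm can generate $x_k=(-1)^k(\varepsilon,0)$.

**Example 4.2.** With the maximum norm, let $\lambda_k\equiv3/10$ and
$$T(x)=\{u:10u_1=-3\xi_1+7\xi_2\}.$$
Both coefficient vectors have dual norm $10$, so the modulus is again $1$. At $x=\varepsilon(7,-3)$, the proximal steps form the line $v_2=6\varepsilon$. The step $v=-2x$ has norm $14|\varepsilon|=\eta\cdot6|\varepsilon|$, so the algorithm can generate $x_k=(-1)^k\varepsilon(7,-3)$. For the same $\kappa$, $\lambda$ and $\eta$, the worst local rate over smooth graphs in a Hilbert space is $79/91<1$.

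**Table 1.** Bounds on $\kappa\lambda$, rounded to four decimals. The last two columns are the exact thresholds for smooth graphs.

| $\eta$ | Right side of (1.2) | Sum or maximum norm | Hilbert space |
|---|---|---|---|
| $17/10$ | 0.1351 | 0.3704 | 0.4000 |
| $7/3$ | 0.1154 | 0.3000 | 0.3333 |
| $3$ | 0.1000 | 0.2500 | 0.2808 |
| $7/2$ | 0.0909 | 0.2222 | 0.2500 |

## 5. Concluding remarks

For metrically regular mappings with smooth graph, we have determined the threshold for local uniform convergence of the Gauss-type proximal point method, and the worst-case rate below it, in every real Banach space of dimension at least two. Varying the proximal parameters within $(0,\lambda]$ costs nothing, and they need not stay away from zero. Hilbert spaces have the largest threshold and are the only spaces that attain it for every $\eta$. Since the counterexamples have closed graph and are globally regular, no convergence theorem for general metrically regular mappings on $X$ can extend beyond $\kappa\lambda=\tau_X(\eta)$.

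We have settled the critical value $\kappa\lambda=\tau_X(\eta)$ for Hilbert spaces, but not for every space. We also do not know whether the equality $\tau_X(\eta)=\tau^*(\eta)$ for a single $\eta>1$ forces $X$ to be a Hilbert space.
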